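# Centered subgraph counts and their bootstrap below the sparsity threshold in Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centered count of a connected graph $H$ can be used to test the Erdős–Rényi model $\mathcal G(n,p)$. Brune, Flossdorf and Jentsch justify normal and bootstrap critical values when $np^{r(H)}\to\infty$, where $r(H)$ is the maximal density of $H$. We study how far this condition can be relaxed when $p\to0$ and $n^2p\to\infty$. If $np^{r(H)}\to0$, the normal test has asymptotic size zero. The count is then governed by smaller subgraphs, weighted by Euler characteristics, and its limit need not be normal. Nevertheless, the parametric bootstrap is consistent for every connected regular $H$ on $v\ge4$ vertices, provided that $p\gg n^{-(v-1)/(v-2)}$ and $p$ avoids finitely many critical orders. Regularity can be dropped if $np\to0$ or $p=n^{-1/k+o(1)}$ for an integer $k\geq1$. The bound on $p$ is sharp for each $v$: just below it, the bootstrap test based on the $v$-cycle has asymptotic size zero. At the critical order $p\sim c/n$, the bootstrap for a connected $H$ on at least three vertices is consistent if and only if $H$ is a tree.

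## 1 Introduction

Observed networks are usually sparse, and a small pattern that is common in a dense graph may not occur in them at all. This matters for goodness-of-fit procedures, many of which compare the frequency of a pattern with its frequency under a homogeneous Erdős–Rényi model. A raw count is simply zero when the pattern is absent. A centered count also involves the missing edges, so it continues to vary and still produces a p-value. It is natural to ask what the statistic then measures and whether that p-value is correct.

Tests of homogeneity have been built from the degree variance (Ouadah et al., 2020), from three-vertex subgraphs (Gao and Lafferty, 2017), from centered triangles (Bubeck et al., 2016) and from quasirandomness criteria (Grübel, 2026). Brune et al. (2023) give a common framework based on the orthogonal decomposition of Janson (1994), together with a parametric bootstrap. For a subgraph $H$, their results require
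$$np^{r(H)}\to\infty,\qquad r(H)=\max_{J\subseteq H}\frac{m(J)}{v(J)},\tag{1}$$
where $v(J)$ and $m(J)$ count vertices and edges. This is also the condition for asymptotic normality of raw counts (Ruciński, 1988), which Chatterjee et al. (2025) extend to sparse inhomogeneous graphs. Shao and Le (2024) study the bias of the parametric bootstrap when many parameters are estimated. We know of no earlier bootstrap theory for centered counts when (1) fails.

We show that (1) is the correct boundary for the normal test, but that the bootstrap reaches much further. For the clique $K_v$ with $v\ge4$, it is consistent at all non-critical $p\gg n^{-1-1/(v-2)}$, whereas (1) demands $p\gg n^{-2/(v-1)}$. The same holds for all connected regular graphs, and for all connected graphs in certain density ranges.

The difficulty is that a centered count can acquire a large bias once (1) fails. The bootstrap evaluates this bias at an estimate of $p$, and the resulting error must be small compared with the other fluctuations of the count. Our main step is a combinatorial argument that produces a sufficiently large fluctuation. We complement it with two lower bounds, one below the stated range and one at bounded mean degree.

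Section 2 derives a representation of the count and its limiting distributions. Section 3 treats the bootstrap. Section 4 contains examples and the lower bounds, and Section 5 lists what remains open. The main proofs are collected in the Appendix.

## 2 Random Graphs and Centered Subgraph Counts

### 2.1 Settings

Let $G\sim\mathcal G(n,p)$ have adjacency matrix $A$ and edge density $\hat p=\binom n2^{-1}\sum_{i<j}A_{ij}$. Throughout, $p\to0$ and $n^2p\to\infty$, and $H=(V,E)$ is a fixed connected graph with $v\ge3$ vertices and $m$ edges. We write
$$S_n(H)=\sum_\varphi\prod_{e\in E}(A_{\varphi(e)}-p),\qquad \widehat S_n(H)=\sum_\varphi\prod_{e\in E}(A_{\varphi(e)}-\hat p),$$
where $\varphi$ runs over the $(n)_v$ injections of $V$ into $\{1,\dots,n\}$. The normal test of Brune et al. (2023, Section 4.2) compares
$$\widehat Z_n(H)=\frac{\widehat S_n(H)}{\sqrt{|\mathrm{aut}(H)|\,(n)_v\,(\hat p(1-\hat p))^m}}$$
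with standard normal quantiles.

For any graph $\Gamma$, put
$$N(\Gamma)=n^{v(\Gamma)}p^{m(\Gamma)}.$$
An edge set $F\subseteq E$ is identified with the graph formed by its edges and their endpoints, so that $N(\emptyset)=1$. We assume that every $N(F)$ has a limit in $[0,\infty]$. This can always be arranged by passing to a subsequence.

**Definition 1 (Visible sets and critical densities).** A set $J\subseteq E$ is *visible* if $\lim N(F)>0$ for all $F\subseteq J$. A nonempty visible set $F$ is *critical* if $\lim N(F)<\infty$. The sequence $p$ is *non-critical* if there is no critical set.

A critical $p$ has order $n^{-1/r(J)}$ for some $J\subseteq H$, so there are only finitely many critical orders.

### 2.2 Representation

For visible $F$, define the integer
$$c_F=\sum_{J\supseteq F,\ J\text{ visible}}(-1)^{m-|J|}.\tag{2}$$
The visible sets form a simplicial complex. Up to sign, $c_F$ is the reduced Euler characteristic of the link of $F$. We also put
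$$R_F(x)=\frac1{(n)_v}\sum_\varphi\prod_{e\in F}\Big(\frac{A_{\varphi(e)}}x-1\Big).$$

**Proposition 1.**

(a) With probability tending to one,
$$\widehat S_n(H)=(n)_v\,\hat p^{\,m}\sum_{F\text{ visible}}c_F\,R_F(\hat p).\tag{3}$$

(b) For every $F$, we have $R_F(\hat p)=O_P(N(F)^{-1/2})$. If no component of $F$ is a single edge, then $R_F(\hat p)=R_F(p)+o_P(N(F)^{-1/2})$.

If $E$ is visible, only $c_E$ is nonzero. Otherwise, (3) expresses the count through proper subgraphs of $H$, and $c_\emptyset$ contributes a bias. In that case, the usual standardization is too large.

**Theorem 1.** If $np^{r(H)}\to0$, then $\widehat Z_n(H)\to0$ in probability. Hence the normal test has asymptotic size zero.

### 2.3 Asymptotics

We use the following known result, stated for $p\to0$.

**Proposition 2 (Janson et al., 2000, Theorem 6.43).** For finitely many graphs $\Gamma$ without isolated vertices and with $np^{r(\Gamma)}\to\infty$, the variables $S_n(\Gamma)/\sqrt{N(\Gamma)}$ converge jointly in distribution to variables $U(\Gamma)$. For non-isomorphic connected graphs, the limits are independent centered normal variables. For a disconnected graph, the limit is the Wick product of the limits for its components. Limits for non-isomorphic graphs are orthogonal, and $\mathbb E\,U(\Gamma)^2=|\mathrm{aut}(\Gamma)|$.

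For each isomorphism type $\Gamma$ of nonempty visible sets, let
$$C(\Gamma)=\sum_{F\cong\Gamma}c_F,\qquad\text{and put}\qquad N_*=\min\{N(\Gamma):C(\Gamma)\ne0\}.$$
All visible sets of maximum size have the same coefficient, either $1$ or $-1$. Their types therefore have $C(\Gamma)\ne0$, so $N_*$ is well defined. The next condition makes the estimation of $p$ negligible.

**Condition (D).**

1. If $c_\emptyset\neq0$, then $N_*=o(n^2p)$.
2. If $C(\Gamma)\ne0$ and some component of $\Gamma$ is a single edge, then $N_*=o(N(\Gamma))$.

Both parts hold whenever $N_*=o(n^2p)$.

**Theorem 2.** Let $p$ be non-critical and assume (D). Put $a_n=c_\emptyset(n)_vp^m$ and $b_n=(n)_vp^m/\sqrt{N_*}$. Along any subsequence on which the limits $\beta_\Gamma=\lim N_*/N(\Gamma)$ exist,
$$\frac{\widehat S_n(H)-a_n}{b_n}\xrightarrow{\,d\,}\sum_{\Gamma:\,C(\Gamma)\ne0}C(\Gamma)\sqrt{\beta_\Gamma}\;U(\Gamma),$$
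and the limit has no atoms.

## 3 Bootstrap Theory Below the Sparsity Threshold

### 3.1 Bootstrap Scheme

We apply the scheme of Brune et al. (2023, Section 3.1) to the functional $\widehat S_n(H)$. Given $G$, draw $G^*\sim\mathcal G(n,\hat p)$ and compute $\widehat S_n^*(H)$ from $G^*$, centering with the edge density of $G^*$. Let $P^*$ denote probability given $G$. The bootstrap is *consistent* if
$$\sup_x\big|P^*(\widehat S_n^*(H)\le x)-P(\widehat S_n(H)\le x)\big|\to0\quad\text{in probability}.$$

The bootstrap p-value is $Q_n=P^*(\widehat S_n^*(H)\ge\widehat S_n(H))$. If $Q_n$ is asymptotically uniform, the one-sided and equal-tailed tests based on it asymptotically have their nominal size. The procedure uses neither the visible sets nor their coefficients.

### 3.2 Bootstrap Theory

**Proposition 3.** If $p$ is non-critical and (D) holds, the bootstrap is consistent and $Q_n$ is asymptotically uniform.

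The main result verifies (D).

**Theorem 3.** Let $p$ be non-critical, let $w=\max\{3,v-1\}$, and suppose that
$$n^wp^{w-1}\to\infty.\tag{4}$$
Assume one of the following:

(i) $H$ is regular;

(ii) $p=n^{-1/k+o(1)}$ for an integer $k\ge1$;

(iii) $np\to0$;

(iv) no two isomorphic visible sets have coefficients $c_F$ of opposite signs.

Then (D) holds. In particular, the bootstrap is consistent and $Q_n$ is asymptotically uniform.

Condition (4) does not depend on the density of $H$. Case (ii) covers every connected $H$ at $p=\log n/n$ and $p=\log n/\sqrt n$, two of the densities in the simulations of Brune et al. (2023).

Some critical densities can be treated as well.

**Theorem 4.** Suppose that $np\to\infty$, that $p$ is critical, and that every critical set covers all vertices of $H$. Then the bootstrap is consistent and $Q_n$ is asymptotically uniform.

For example, let $m>v$ and let $H$ be denser than each of its proper subgraphs. Then Theorem 4 applies on the boundary of (1), where $np^{r(H)}$ has a finite positive limit.

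## 4 Goodness-of-fit Testing in Sparse Erdős–Rényi Models

### 4.1 Two examples

**Example 1 (The clique $K_4$).** Condition (1) requires $p\gg n^{-2/3}$. Theorem 3 adds the four ranges below. In each of them the limit is normal, but the statistic responds to a different pattern.

| Range of $p$ | Visible sets | Types attaining $N_*$ |
|---|---|---|
| $n^{-4/5}\ll p\ll n^{-2/3}$ | at most five edges | $K_4$ minus an edge |
| $n^{-1}\ll p\ll n^{-4/5}$ | at most four edges | triangle |
| $n^{-4/3}\ll p\ll n^{-1}$ | forests | trees with three edges |
| $n^{-3/2}\ll p\ll n^{-4/3}$ | at most two edges | two-star |

**Example 2 (A non-normal limit).** Join two vertices $x,y$ by a path with six edges. At each of $x$ and $y$, attach one triangle and two pentagons, all otherwise disjoint. For this connected graph and $p=n^{-\gamma}$ with $17/19<\gamma<9/10$, the limit in Theorem 2 is a positive multiple of $1-\chi_1^2$. No choice of centering and scaling constants gives a normal limit, yet the bootstrap is consistent. The verification is in the Appendix.

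### 4.2 A lower bound on the admissible density

Condition (4) is sharp for every $v\ge4$, even among regular graphs.

**Theorem 5.** Let $H$ be the cycle on $v\ge4$ vertices. If
$$n^{v-1}p^{v-2}\to0\qquad\text{and}\qquad n^{v-2}p^{v-3}\to\infty,$$
then $Q_n\to1/2$ in probability. The bootstrap is inconsistent, and the tests based on $Q_n$ have asymptotic size zero at every level $\alpha<1/2$.

As $v$ varies, these ranges cover $p=n^{-\gamma}$ for all $\gamma\in(1,2)$ that are not of the form $1+1/k$ with $k$ an integer.

### 4.3 Bounded mean degree

The exclusion of critical densities cannot be removed from Theorem 3.

**Theorem 6.** Let $np\to c\in(0,\infty)$. The bootstrap is consistent if and only if $H$ is a tree.

Theorems 3, 4 and 6 give a complete answer for cycles and for $K_4$ when $\liminf np>0$: the bootstrap is consistent exactly when $np\to\infty$.

For triangles, the effect on the p-value is explicit. Let $T$ be the number of triangles in $G$. We also consider the statistic $T-\binom n3\hat p^3$ of Gao and Lafferty (2017) and Brune et al. (2023, Section 4.2).

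**Proposition 4.** Let $np\to c\in(0,\infty)$. Let $Y\sim\mathrm{Poisson}(c^3/6)$ and $W\sim\mathcal N(0,1)$ be independent, and put $\pi_k=P(Y=k)$. The bootstrap p-value converges in distribution to
$$\sum_{k>Y}\pi_k+\pi_Y\,\Phi\Big(\frac{\theta W}{\sqrt{c+\theta^2}}\Big),$$
where $\theta=1$ for $\widehat S_n(C_3)$ and $\theta=0$ for $T-\binom n3\hat p^3$.

Neither limit is uniform. For $\theta=0$, it is a Poisson mid-p-value in the sense of Lancaster (1961).

To see the effect on the size, take $\theta=0$, $\alpha<1/2$ and $c^3/6=2\alpha$. Since $1-e^{-2\alpha}(1+\alpha)<\alpha$, the upper-tail test asymptotically rejects exactly when $T\ge1$. Its size tends to $1-e^{-2\alpha}$, which is $9.5\%$ at nominal level $5\%$.

## 5 Conclusion

The sparsity condition (1) cannot be substantially weakened for the normal test. For the bootstrap with a regular graph, and away from critical orders, it can be replaced by the sharp condition (4). Bounded mean degree is an exception for every connected graph containing a cycle. There, resampling uniformly among graphs with the observed number of edges is preferable, since that test is valid by sufficiency.

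Two questions remain open. For irregular graphs outside cases (ii)–(iv), we have not excluded cancellation between isomorphic sets in $C(\Gamma)$. For a given $H$ and $p=n^{-\gamma}$, however, checking (D) is a finite computation. We also do not settle the critical densities outside Theorems 4 and 6.

## Appendix A: Proofs

Put $\delta=\hat p/p-1$. Then $\sqrt{n^2p}\,\delta\to\mathcal N(0,2)$ in distribution. We call a deterministic sequence $q$ *close* to $p$ if $q/p-1=O((n^2p)^{-1/2})$. Close sequences have the same visible sets.

### Proof of Proposition 1

(a) Every invisible set contains some $F$ with $N(F)\to0$. By Markov's inequality, with probability tending to one $G$ contains no copy of an invisible set. On this event, fix $\varphi$ and put $y_e=A_{\varphi(e)}/\hat p$. Then
$$\prod_{e\in E}(y_e-1)=\sum_{J\text{ visible}}(-1)^{m-|J|}\prod_{e\in J}y_e=\sum_{F\text{ visible}}c_F\prod_{e\in F}(y_e-1),$$
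where the second step expands $y_e=(y_e-1)+1$. Summing over $\varphi$ gives (3).

(b) Independence of the edges gives
$$\mathbb E\,R_F(p)^2=\frac{|\mathrm{aut}(F)|(1-p)^{|F|}}{(n)_{v(F)}\,p^{|F|}}\asymp\frac1{N(F)}.$$
Moreover,
$$R_F(\hat p)=(1+\delta)^{-|F|}\sum_{F'\subseteq F}(-\delta)^{|F\setminus F'|}R_{F'}(p).$$
The term indexed by $F'$ is $O_P(N(F)^{-1/2}n^{-s/2})$, where $s=v(F')+2|F\setminus F'|-v(F)\ge0$. We have $s=0$ only if every edge of $F\setminus F'$ is a component of $F$. Both claims follow. $\square$

### Proof of Theorem 1

By Proposition 1, it suffices to show that $N(H)/N(F)\to0$ whenever $c_F\ne0$.

If some edge outside $F$ belongs to no minimal invisible set, toggling that edge cancels the terms of (2) in pairs. So if $c_F\neq0$, the graph $H$ can be built from $F$ by successively adding minimal invisible sets $J$, each contributing a new edge. At least one step is needed, because $E$ is invisible.

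Each step multiplies $N$ by $N(J)/N(I)$, where $I$ is the intersection of $J$ with the current graph. By minimality of $J$, we have $N(J)\to0$, while $N(I)$ is bounded away from zero. $\square$

### Proof of Theorem 2 and Proposition 3

By (3), with probability tending to one,
$$\frac{\widehat S_n(H)-a_n}{b_n}=c_\emptyset\sqrt{N_*}\,\big((1+\delta)^m-1\big)+(1+\delta)^m\sum_\Gamma C(\Gamma)\sqrt{N_*}\,R_\Gamma(\hat p).$$
The first term is $o_P(1)$ by the first part of (D). The second part of (D) and Proposition 1(b) allow us to replace $\hat p$ by $p$ in the sum. Thus
$$\frac{\widehat S_n(H)-a_n}{b_n}=\sum_\Gamma C(\Gamma)\sqrt{N_*}\,R_\Gamma(p)+o_P(1).\tag{5}$$

Since $p$ is non-critical, Proposition 2 applies to every term and gives the stated limit. Some $\beta_\Gamma$ with $C(\Gamma)\neq0$ equals one, so the limit has positive variance by orthogonality. It is a nonconstant polynomial in independent normal variables and therefore has no atoms.

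Now let $q$ be close to $p$. Then $b_n(q)/b_n(p)\to1$. By the first part of (D), also $a_n(q)-a_n(p)=o(b_n)$. Hence the normalized statistic has the same subsequential limits under $q$ as under $p$. By Pólya's theorem, the Kolmogorov distance between the two laws tends to zero.

This holds for every close sequence, so it holds uniformly over $|q/p-1|\le B(n^2p)^{-1/2}$ for each fixed $B$. Tightness of $\sqrt{n^2p}\,\delta$ gives consistency. The largest atom of $\widehat S_n(H)$ tends to zero, so $Q_n$ is asymptotically uniform. $\square$

### A combinatorial lemma

Fix an irrational $\gamma\in(0,1)$ and put $f(\Gamma)=v(\Gamma)-\gamma m(\Gamma)$. In this subsection, graphs may have isolated vertices. A graph is called visible if $f>0$ on all its subgraphs with at least one vertex, and $c_F$ is defined by (2) for this notion. The closure operation below is borrowed from the theory of sparse extensions of Shelah and Spencer (1988).

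Colour the vertices of $H$ so that vertices of equal colour have equal degree. An *embedding* of a coloured graph $\Gamma$ is a colour-preserving injective homomorphism $\iota:\Gamma\to H$. For visible $\Gamma$, put
$$\widetilde C(\Gamma)=\sum_\iota c_{\iota(E(\Gamma))}.$$

**Lemma 1.** Suppose that $H$ is not visible. Let $\Gamma_0$ be a visible coloured graph with $\widetilde C(\Gamma_0)\ne0$ that has a tree component, possibly a single vertex. Then there is a visible coloured graph $\Gamma\supsetneq\Gamma_0$ without tree components such that $\widetilde C(\Gamma)\ne0$ and $f(\Gamma)<f(\Gamma_0)$.

*Proof.* **Step 1: closures.** For $J\subseteq E$ and $Y\subseteq V$, let $f_J(Y)$ be the value of $f$ on the subgraph of $(V,J)$ induced by $Y$. The function $f_J$ is submodular.

For $U\subseteq V$, it has a unique minimizer $\mathrm{cl}_J(U)$ among the supersets of $U$. Indeed, the union and the intersection of two minimizers are minimizers. Since $\gamma$ is irrational, they have the same cardinality.

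Call a subgraph $(W,D)$ *tight over* $U\subseteq W$ if $f_D(W)<f_D(Y)$ whenever $U\subseteq Y\subsetneq W$. Call an edge set $J$ *sparse over* $W$ if it has no edge inside $W$ and $f_J(Y)>|W|$ for all $Y\supsetneq W$. Define
$$\chi(W)=\sum_{J\subseteq E\text{ sparse over }W}(-1)^{|J|}.$$

Split any $J$ into the set $J_{\rm in}$ of edges inside $W$ and the remainder $J_{\rm out}$. If $J_{\rm out}$ is sparse over $W$, submodularity gives
$$f_J(Y)\ge f_J(Y\cap W)\quad\text{for all }Y,\text{ strictly if }Y\not\subseteq W.\tag{6}$$
This has two consequences.

- We have $\mathrm{cl}_J(U)=W$ if and only if $(W,J_{\rm in})$ is tight over $U$ and $J_{\rm out}$ is sparse over $W$.
- In that case, $J$ is visible if and only if $J_{\rm in}$ is visible.

Let $(U,F)$ be a visible subgraph of $H$. Grouping the terms of (2) by $\mathrm{cl}_J(U)$ and $J_{\rm in}$ yields
$$(-1)^mc_F=\sum_{(W,F')}(-1)^{|F'|}\chi(W).\tag{7}$$
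The sum runs over the visible subgraphs of $H$ that contain $(U,F)$ and are tight over $U$. One of these is $(U,F)$ itself. All others have a strictly smaller value of $f$.

**Step 2: toggling an edge.** Let $e$ be an edge of $H$ with exactly one endpoint in $W$. Consider all $J\subseteq E$ for which $J\setminus\{e\}$ is sparse over $W$. Toggling $e$ shows that their signs $(-1)^{|J|}$ sum to zero.

Group these sets by $W'=\mathrm{cl}_J(W)$ and by the set $D$ of their edges inside $W'$. The sets with $W'=W$ contribute $\chi(W)$. If $W'\ne W$, then necessarily $e\in D$. In that case, (6) applied with $W'$ shows that $J\setminus\{e\}$ is sparse over $W$ exactly when $D\setminus\{e\}$ is. Therefore
$$\chi(W)=-\sum_{(W',D)}(-1)^{|D|}\chi(W').\tag{8}$$
Here the sum runs over subgraphs $(W',D)$ that are tight over $W$, contain $e$, and have $D\setminus\{e\}$ sparse over $W$.

Now suppose that $(W,F)$ is visible and that the endpoint $u\in W$ of $e$ lies in a tree component of $(W,F)$. We claim that every graph $(W',F\cup D)$ arising from (8) is visible and has smaller $f$ than $(W,F)$. The second assertion follows from tightness.

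For the first, (6) shows that $F\cup D\setminus\{e\}$ is visible. It remains to check vertex sets $Y$ that contain $u$. The part of $Y\cap W$ in the tree component induces a nonempty forest, on which $f\ge1$. The remaining part has $f\geq0$. Hence (6) gives
$$f_{F\cup D}(Y)\ge f_F(Y\cap W)-\gamma\ge1-\gamma>0.$$
The same inequality shows that $(W,F\cup\{e\})$ is visible if $e\notin F$ is an edge at $u$ with both endpoints in $W$. This graph also has smaller $f$ than $(W,F)$, and its vertex set is still $W$.

**Step 3: summing over embeddings.** Put
$$\Xi(\Gamma)=\sum_\iota\chi(\iota(V(\Gamma))).$$
Call $\Gamma'$ an *improvement* of $\Gamma$ if it is a visible coloured supergraph of $\Gamma$ with $f(\Gamma')<f(\Gamma)$.

Sum (7) over all embeddings of a visible $\Gamma$. Whether a subgraph occurs on the right, and with which sign, depends only on its isomorphism type as a coloured extension of $\Gamma$. The terms of a given type $\Gamma'$ add up to a multiple of $\Xi(\Gamma')$. Thus
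$$\widetilde C(\Gamma)=\pm\,\Xi(\Gamma)+\sum_{\Gamma'\text{ improvement of }\Gamma}\lambda_{\Gamma'}\,\Xi(\Gamma')\tag{9}$$
with rational coefficients $\lambda_{\Gamma'}$.

Next, let $u$ lie in a tree component of $\Gamma$, and let $d$ be the degree in $H$ belonging to its colour. For every embedding $\iota$, exactly $d-\deg_\Gamma(u)$ edges $e$ at $\iota(u)$ lie outside $\iota(E(\Gamma))$. Sum $\chi(\iota(V(\Gamma)))$ over all these pairs $(\iota,e)$. When $e$ leaves $\iota(V(\Gamma))$, substitute (8). Otherwise, regard the term as belonging to the extension of $\Gamma$ by $e$. Grouping by the type of the extension, with $e$ marked, and using Step 2 gives
$$(d-\deg_\Gamma(u))\,\Xi(\Gamma)=\sum_{\Gamma'\text{ improvement of }\Gamma}\mu_{\Gamma'}\,\Xi(\Gamma')\tag{10}$$
with rational coefficients $\mu_{\Gamma'}$.

**Step 4: an extremal choice.** By (9), some visible $\Gamma\supseteq\Gamma_0$ with $f(\Gamma)\le f(\Gamma_0)$ has $\Xi(\Gamma)\ne0$. Choose one that minimizes $f$. Then $\Xi$ vanishes on all its improvements, so $\widetilde C(\Gamma)\ne0$ by (9).

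Suppose that $\Gamma$ has a tree component. The graph $H$ is connected, and it is not a tree because it is not visible. Hence some vertex $u$ of that component has $\deg_\Gamma(u)<d$. Now (10) gives $\Xi(\Gamma)=0$, a contradiction.

So $\Gamma$ has no tree component. In particular $\Gamma\ne\Gamma_0$, and irrationality of $\gamma$ gives $f(\Gamma)<f(\Gamma_0)$. $\square$

### Proof of Theorem 3

If $E$ is visible, only $c_E$ is nonzero and (D) is immediate. Assume otherwise. It suffices to verify (D) along subsequences on which $n^ap^b$ converges in $[0,\infty]$ for all integers $0\le a\le v$ and $1\le b\le m$.

**The case $np\to0$.** All visible sets are forests, and a forest $F$ with $j$ components has $N(F)=n^j(np)^{|F|}$. Let $F_0$ be a visible tree in $H$ with the most edges. By (4), it has at least $\max\{2,v-2\}$ edges.

A forest in $H$ with $v-1$ edges is a tree, so $F_0$ has maximum size among all visible sets. Hence $C(F_0)\ne0$. The formula for $N$ gives $N(F_0)=o(N(F))$ whenever a visible $F$ is disconnected or is a single edge. Since a single edge has $N=n^2p$, this proves both parts of (D).

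**The case $\lim np>0$.** The property $n^ap^b\to0$ depends monotonically on $a/b$. It holds at $a/b=0$ and fails at $a/b=1$. We can therefore choose an irrational $\gamma\in(0,1)$ such that, for the above values of $a$ and $b$,
$$n^ap^b\to0\iff a<\gamma b.$$
The two notions of visibility then agree. Moreover, the graphs in Lemma 1 satisfy $N(\Gamma)=o(N(\Gamma_0))$.

Under (i), give all vertices the same colour. Then $\widetilde C(\Gamma)=|\mathrm{aut}(\Gamma)|\,C(\Gamma)$ for graphs without isolated vertices, and Lemma 1 gives the second part of (D). If $c_\emptyset\ne0$, take $\Gamma_0$ to be a single vertex, for which $\widetilde C(\Gamma_0)=vc_\emptyset\ne0$. The lemma gives $N_*=o(n)=o(n^2p)$, which is the first part.

Under (iv), give all vertices different colours. Lemma 1 then concerns the individual coefficients $c_F$. By (iv), $C(\Gamma)\ne0$ exactly when some $F\cong\Gamma$ has $c_F\ne0$, so the same argument applies.

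Finally, (ii) implies (iv). Under (ii), there is an $\ell\in\{0,1\}$ such that $J$ is visible exactly when $|F|\le k\,v(F)-\ell$ for all nonempty $F\subseteq J$. These sets are the independent sets of a matroid $M$ (Lee and Streinu, 2008). For any matroid, the sum of $(-1)^{|I|}$ over its independent sets equals $(-1)^{\rm rank}$ times the Tutte polynomial at $(0,1)$, and this value of the polynomial is nonnegative (Björner, 1992). Applying this to the contraction $M/F$ gives $(-1)^{m-\mathrm{rank}(M)}c_F\ge0$ for every visible $F$. $\square$

### Proof of Theorem 4

Since the critical sets cover $V$ and $p\to0$, they all have the same size $m_0$, and $n^vp^{m_0}\asymp1$. Every visible set with at least $m_0$ edges is critical. Separating the critical sets in the proof of Proposition 1(a) gives, with probability tending to one,
$$\widehat S_n(H)=(-\hat p)^{m-m_0}X+S^\circ.$$
Here $X$ counts the injections that map a critical set into $G$, summed over all critical sets. It is integer valued with $\mathbb EX=O(1)$. The term $S^\circ$ is the right side of (3), formed with the visible sets of fewer than $m_0$ edges.

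Define $N_*$, $a_n$ and $b_n$ for this smaller family. Deleting an edge from a critical set gives a member of maximum size. Hence $N_*=O(1/p)=o(n^2p)$, and (D) holds. So (5) and the conclusion of Theorem 2 apply to $S^\circ$. Replacing $\hat p$ by $p$ in the first term costs $O_P(n^vp^m|\delta|)=o_P(b_n)$.

Let $q$ be close to $p$, and couple $\mathcal G(n,p)$ and $\mathcal G(n,q)$ monotonically. The two values of $X$ agree with probability tending to one, because their means differ by $o(1)$. The correlation of corresponding edge indicators tends to one, and hence so does that of the two versions of each $R_\Gamma$. By (5), the two versions of $\widehat S_n(H)$ differ by $o_P(b_n)$.

For every integer $k\geq0$,
$$\sup_xP(|\widehat S_n(H)-x|\le\varepsilon b_n)\le P(X>k)+(k+1)\sup_xP(|S^\circ-x|\le2\varepsilon b_n)+o(1).$$
Let $n\to\infty$ along a subsequence as in Theorem 2, then $\varepsilon\to0$, and then $k\to\infty$. The right side tends to zero. Thus both the largest atom and the Kolmogorov distance between the laws under $p$ and $q$ tend to zero. We conclude as for Proposition 3. $\square$

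### Verification of Example 2

Write $\gamma=1-1/L$ with $9.5<L<10$. A connected graph with $a$ edges and $j$ independent cycles has $N=n^{s/L}$, where $s=a-L(j-1)$. Let $B$ denote two pentagons sharing a vertex.

Minimal invisible sets have no leaves, so they are unions of the seven *threads* of $H$, namely its six cycles and the path. They are:

- a triangle and a pentagon at the same vertex, with $s=8-L$;
- $B$, the path and the opposite triangle, with $s=19-2L$;
- both copies of $B$ and the path, with $s=26-3L$.

The graph $B$ has $s=10-L\in(0,1/2)$. Every other visible connected set has $s\ge\min\{3,11-L,21-2L\}>1$. So $p$ is non-critical, and the two smallest values of $N$ over nonempty visible sets belong to $B$ and $B\sqcup B$.

In (2), summing over the proper subsets of a thread gives a factor $-1$. For $F=B\sqcup B$, the other three threads must all be incomplete, so $c_F=-1$.

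Now let $F$ be the copy of $B$ at $x$. If the complete cycles at $y$ are none or a single pentagon, the path is unrestricted and the terms cancel. In the remaining cases, the complete cycles at $y$ are the triangle or both pentagons. These contribute $(-1)^4$ and $(-1)^3$, so $C(B)=0$.

Thus $N_*=N(B\sqcup B)=o(n^2p)$ and (D) holds. The limit is $-U(B\sqcup B)=\mathbb E\,U(B)^2-U(B)^2$. $\square$

### Proof of Theorem 5

A set is invisible exactly when it contains a path with $v-2$ edges. Equivalently, its complement is empty, a single edge, or a pair of adjacent edges.

For $F\ne E$, the signs of all supersets of $F$ sum to zero. Subtracting the invisible ones gives
$$c_F=-1+|E\setminus F|-\#\{\text{adjacent pairs in }E\setminus F\}.$$
Hence $c_\emptyset=-1$, and a nonempty visible $F$ with $j$ components has $c_F=j-1$. If $j\ge2$, then for large $n$
$$N(F)\ge n^2(np)^{v-2}=n^2p\cdot n^{v-2}p^{v-3}\gg n^2p.$$
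Proposition 1 now gives, under $p$ and under every close sequence,
$$\widehat S_n(H)=-(n)_v\,\hat p^{\,v}\big(1+o_P((n^2p)^{-1/2})\big).\tag{11}$$

Let $\hat p^*$ be the edge density of $G^*$. By (11), the event $\widehat S_n^*(H)\ge\widehat S_n(H)$ takes the form $\sqrt{n^2p}\,(\hat p^*/\hat p-1)\le o_P(1)$. Given $G$, the left side is asymptotically $\mathcal N(0,2)$, so $Q_n\to1/2$.

By (11), the standardized statistic has a normal limit. Consistency would therefore make $Q_n$ asymptotically uniform, so the bootstrap is inconsistent. $\square$

### Proof of Theorem 6

If $H$ is a tree, then $E$ is visible and $p$ is non-critical, so Proposition 3 applies. Suppose that $H$ contains a cycle. All bounds below are uniform over edge probabilities $q$ with $nq\in[c/2,2c]$.

**An event of positive probability.** Let $K$ be a possibly empty graph on at most $v$ vertices whose components are all unicyclic. Let $\Omega_K$ be the event that the components of $G$ containing a cycle of length at most $v$ together form a copy of $K$.

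There are $\asymp n^{v(K)}$ possible copies, and they give disjoint events. Each is a union of components of $G$ with probability $\asymp n^{-v(K)}$. Independently, the rest of $G$ has no cycle of length at most $v$ with probability bounded away from zero, by Harris's inequality. So $P_q(\Omega_K)\ge\eta$ for some $\eta>0$ and all large $n$.

**The statistic on $\Omega_K$.** Expand
$$\widehat S_n(H)=\sum_{J\subseteq E}(-\hat p)^{m-|J|}\,\#\{\varphi:\varphi(J)\subseteq E(G)\}.$$
On $\Omega_K$, only sets with at most one cycle per component contribute. Write such a set as $J=J^\circ\cup J'$, where $J^\circ$ consists of the unicyclic components and $J'$ of the trees. The part $J^\circ$ must map into $K$, which it does in $\mathrm{inj}(J^\circ,K)$ ways. Each such map has
$$n^{v-v(J^\circ)}q^{|J'|}\big(1+O_P(n^{-1/2})\big)$$
extensions. Indeed, forest counts have relative variance $O(1/n)$. The maximum degree of $G$ is at most $\log n$ with probability tending to one, so the maps of $V\setminus V(J^\circ)$ that meet $K$ form a fraction $O_P((\log n)^v/n)$.

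Since $v(J^\circ)=|J^\circ|$, on $\Omega_K$ we obtain
$$\widehat S_n(H)=n^{v-m}\big(g_K(nq)+O_P(n^{-1/2})\big),\tag{12}$$
where
$$g_K(x)=\sum_\Gamma\omega_\Gamma\,\mathrm{inj}(\Gamma,K)\,x^{m-m(\Gamma)},\qquad\omega_\Gamma=\sum_{J:\,J^\circ\cong\Gamma}(-1)^{m-|J|}.$$

**The choice of $K$.** We claim that some type $\Gamma$ has $m(\Gamma)<m$ and $\omega_\Gamma\ne0$. If $J^\circ$ has at least $v-1$ vertices, then $J'=\emptyset$, so no cancellation occurs for its type. There are three cases.

- If $m>v$, take a spanning connected unicyclic subgraph.
- If $m=v$ and $H$ has a leaf, delete that leaf.
- If $H$ is a cycle, take the empty graph, for which $\omega_\emptyset=-1$.

Let $K$ be a type with $m(K)<m$ and $\omega_K\ne0$ that has the fewest edges. Then $g_K(x)=\omega_K|\mathrm{aut}(K)|\,x^{m-m(K)}$, so $g_K'(c)\ne0$.

**Inconsistency.** By (12), there is a constant $b$ such that, for large $n$, the interval
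$$I_q=n^{v-m}\big[g_K(nq)-b/\sqrt n,\ g_K(nq)+b/\sqrt n\big]$$
contains $\widehat S_n(H)$ with $P_q$-probability at least $\eta/2$.

Choose more than $4/\eta$ bounded open intervals on the real line. Since $g_K'(c)\ne0$, they can be spaced so widely that values of $\sqrt n(nq-np)$ in different intervals give disjoint sets $I_q$. The variable $\sqrt n(n\hat p-np)$ has a nondegenerate normal limit, so it falls into each interval with probability bounded away from zero.

If the bootstrap were consistent, each interval would therefore supply a sequence $q$ under which the law of $\widehat S_n(H)$ is at Kolmogorov distance $o(1)$ from its law under $p$. The law under $p$ would then give mass at least $\eta/2-o(1)$ to each of more than $4/\eta$ disjoint intervals. This is impossible. $\square$

### Proof of Proposition 4

Let $P_3$ be the two-star. Expanding the products gives
$$\tfrac16\widehat S_n(C_3)=T-\tbinom n3\hat p^3-\tfrac12\hat p\,\widehat S_n(P_3).$$
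Let $Z_n$ be the standardized edge count and put $W_n=\widehat Z_n(P_3)$. By Propositions 1(b) and 2, they converge to independent standard normal variables.

Conditioning on the presence of $k$ given disjoint triangles changes $Z_n$ and $W_n$ by $o_P(1)$. Overlapping tuples contribute $o(1)$ to the factorial moment $\mathbb E(T)_k$. Hence
$$\mathbb E\big[(T)_k\,e^{i(sZ_n+tW_n)}\big]\to(c^3/6)^k e^{-(s^2+t^2)/2}.$$
So $T$ has a Poisson limit that is independent of the two normal limits. This holds along every sequence with $np\to c$, and hence also for $G^*$ given $G$, in probability.

After dividing $\widehat S_n(C_3)$ by six, the resampled statistic minus the observed one equals, in both cases,
$$T^*-T-\frac{c^2}{\sqrt{2n}}\Big(\sqrt c\,Z_n^*+\theta(W_n^*-W_n)+o_P(1)\Big).$$
If $T^*\ne T$, its sign is asymptotically that of $T^*-T$. If $T^*=T$, it is nonnegative with conditional probability $\Phi(\theta W_n/\sqrt{c+\theta^2})+o_P(1)$. $\square$

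## References

Björner, A. (1992). The homology and shellability of matroids and geometric lattices. In *Matroid Applications*. Cambridge University Press.

Brune, B., Flossdorf, J. and Jentsch, C. (2023). Goodness-of-fit testing based on graph functionals for homogeneous Erdös-Rényi graphs. arXiv:2305.10380.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49.

Chatterjee, S., Chatterjee, A., Chakraborty, A. and Bhattacharya, B. B. (2025). Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs. arXiv:2512.12937.

Gao, C. and Lafferty, J. (2017). Testing network structure using relations between small subgraph probabilities. arXiv:1704.06742.

Grübel, R. (2026). Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Memoirs of the American Mathematical Society* 111, no. 534.

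Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs*. Wiley.

Lancaster, H. O. (1961). Significance tests in discrete distributions. *Journal of the American Statistical Association* 56.

Lee, A. and Streinu, I. (2008). Pebble game algorithms and sparse graphs. *Discrete Mathematics* 308.

Ouadah, S., Robin, S. and Latouche, P. (2020). Degree-based goodness-of-fit tests for heterogeneous random graph models: independent and exchangeable cases. *Scandinavian Journal of Statistics* 47.

Ruciński, A. (1988). When are small subgraphs of a random graph normally distributed? *Probability Theory and Related Fields* 78.

Shao, Z. and Le, C. M. (2024). Parametric bootstrap for fixed edge-probability network models. arXiv:2402.01866.

Shelah, S. and Spencer, J. (1988). Zero-one laws for sparse random graphs. *Journal of the American Mathematical Society* 1.
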